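# Everywhere consistent priors by defensive forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doob's theorem says that a Bayesian learns the truth unless the true parameter lies in a set of prior probability zero. This set can be large, and the known ways of emptying it put conditions on the model. We ask whether anything is needed beyond the obvious condition. If some estimator is consistent at every point of a model, is there a prior on the model, the same for all sample sizes, whose posterior is consistent at every point?

The answer is yes for every family of processes over a finite alphabet, however dependent or non-stationary. It is also yes, with almost sure convergence, for every dominated i.i.d. model on a countably generated space. In particular, every set of densities on such a space carries a prior that is Hellinger consistent at each of its members.

The method is defensive forecasting, with the parameter as the outcome and the prior as the forecast. We also show that the corresponding statement for almost sure one-step prediction is false, which answers one case of a question of Ryabko.

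## 1 Introduction

Suppose observations are generated by one of the measures $P_\theta$, $\theta\in\Theta$, and we want to learn a quantity $g(\theta)$. There are three standard guarantees.

- **Consistency of an estimator.** Some estimator converges to $g(\theta)$ for every $\theta$.
- **Consistency of the posterior almost everywhere.** The posterior concentrates at $g(\theta)$ for all $\theta$ outside a set of prior probability zero. This is the conclusion of Doob's theorem [3].
- **Consistency of the posterior everywhere.** The same holds with no exceptional set.

The third guarantee implies the first. The problem considered here is the converse: does the first imply the third for some prior? In other words, can anything be learned in the limit that no Bayesian on the same model can learn? Le Cam and Schwartz [13] characterized the first guarantee for i.i.d. observations in 1960. For the third, as far as we know, the literature contains only sufficient conditions.

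Our approach comes from Vovk's paper [20], which is about on-line prediction and does not consider this problem. Developing a lemma of Levin [14], it turns a law of probability into a test, and then chooses the probability measure so that no outcome fails the test. Laws of large numbers treated in this way give calibrated forecasts, and calibration gives universal consistency. Doob's theorem is also a law of probability, whose outcome is $\theta$ and whose measure is the prior. We treat it in the same way.

Section 2 states the two main theorems. Section 3 describes two ways of defending a prior against tests, one for compact spaces and one that needs no compactness. The first is applied to dependent observations in Section 4, and Section 5 draws consequences for prediction. The second is applied to independent observations in Section 6.

## 2 Everywhere consistent priors

A *model* is a non-empty family $(P_\theta)_{\theta\in\Theta}$ of probability measures on $\mathbf Y^\infty$. We write $y^n=(y_1,\dots,y_n)$, $E_\theta$ for expectation under $P_\theta$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

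Let $g:\Theta\to\Gamma$, where $(\Gamma,d)$ is a separable metric space. We call $g$ *estimable* if there are measurable maps $\hat g_n:\mathbf Y^n\to\Gamma$ such that $\hat g_n\to g(\theta)$ in $P_\theta$-probability for every $\theta$. No uniformity in $\theta$ is assumed.

The priors that we construct have countable support, so $\Theta$ needs no topology or $\sigma$-algebra. The posterior given $y^n$ is denoted by $\Pi_n$. A prior is *consistent for $g$* if, for every $\theta$, the denominator in Bayes's formula is $P_\theta$-a.s. positive and

$$
\Pi_n\{\theta':d(g(\theta'),g(\theta))>\epsilon\}\to0\quad\text{for all }\epsilon>0 \tag{1}
$$

in $P_\theta$-probability.

If a consistent prior exists, then $g$ is estimable. To see this, fix a dense sequence $z_1,z_2,\dots$ in $\Gamma$ and put

$$
f_i:=\min(1,d(\cdot,z_i)). \tag{2}
$$

Take for $\hat g_n$ the first $z_i$ that minimizes $\int f_i(g)\,d\Pi_n$ to within $1/n$. Its consistency follows from the triangle inequality.

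### Dependent observations

**Theorem 1.** *Let $\mathbf Y$ be finite and let the model be arbitrary. There is a prior consistent for $g$ if and only if $g$ is estimable.*

For example, every set of stationary ergodic measures on $\mathbf Y^\infty$ carries a prior that is consistent for the entropy rate and for all finite-dimensional distributions. Stationarity plays no part in the theorem, however.

### Independent observations

In an *i.i.d. model*, $\Theta$ is a set of probability measures on a space $\mathbf Y$ with a countably generated $\sigma$-algebra, and $P_\theta=\theta^\infty$. The model is *dominated* if every $\theta$ has a density $p_\theta$ with respect to one probability measure $\lambda$. This assumption is natural here: the posterior is determined only up to null sets of the prior predictive distribution, so we want each $\theta$ to be absolutely continuous with respect to that distribution.

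**Theorem 2.** *In a dominated i.i.d. model, there is a prior consistent for $g$ if and only if $g$ is estimable. The prior can be chosen so that (1) holds $P_\theta$-almost surely for every $\theta$.*

**Corollary 1.** *Every dominated i.i.d. model carries a prior such that, for all $\theta\in\Theta$ and $\epsilon>0$,*

$$
\Pi_n\{\theta':\|\theta'-\theta\|>\epsilon\}\to0\qquad P_\theta\text{-a.s.}
$$

Equivalently, the posterior is Hellinger consistent everywhere. Taking $\Gamma=\{0,1\}$ in either theorem gives another special case: two hypotheses that can be separated by a consistent test can be separated by posterior odds.

### Known conditions for consistency

The prior has to be chosen with care, since Doob's exceptional set is large for many priors (Freedman [5], Diaconis and Freedman [2]).

Schwartz's theorem [18] assumes that suitable tests exist and that the prior charges every Kullback–Leibler neighbourhood of the truth. The results on Hellinger consistency of Barron, Schervish and Wasserman [1] and Walker [21] keep the second assumption and add entropy or summability conditions. In some models no prior satisfies that assumption everywhere. Indeed, it forces every $\theta$ to have finite divergence from the prior predictive distribution, which is impossible already for the model of all distributions on the integers.

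Kleijn and Zhao [11] and Kleijn [10] replace the assumption by other conditions on the model and prior. The priors on nets of Ghosal, Ghosh and van der Vaart [7] require finite bracketing entropy. For dependent observations, Shalizi [19] assumes an equipartition property and conditions on sieves.

Two papers are closest to our question. Ritov, Bickel, Gamst and Kleijn [16] deduce good behaviour of a posterior from the existence of a good estimator, but on a set of prior probability one. Hoffmann, Rousseau and Schmidt-Hieber [8] ask for a generic construction of optimal priors for an arbitrary loss. They give one under structural conditions, with a prior that depends on $n$. Our theorems give no rates, but one prior serves all sample sizes, and there are no assumptions of compactness, entropy or uniformity.

## 3 Defensive priors

### Tests and neutral measures

Let $\mathcal P(\Omega)$ be the space of probability measures on $\Omega$ with the topology of weak convergence. The following lemma is due to Levin [14]. In this form it is Lemma 1 of [20], where it is derived from Ky Fan's minimax inequality.

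**Lemma 1 (Levin).** *Let $\Omega$ be a compact metric space. Let $t:\Omega\times\mathcal P(\Omega)\to[0,\infty]$ be lower semicontinuous and satisfy $\int t(\omega,P)\,P(d\omega)\le1$ for all $P$. Then there is $P$ such that $t(\omega,P)\le1$ for all $\omega$.*

Such a $P$ is called *neutral*. Related fixed-point arguments were used by Müller and Norets [15] and by Duanmu, Roy and Smith [4] to find priors whose credible sets have frequentist coverage at a given sample size. We need a version for countably many tests.

**Lemma 2.** *Let $F_1,F_2,\dots$ be non-empty finite sets, and let $t_i:F_i\times\prod_h\mathcal P(F_h)\to[0,1]$ be continuous. There is $\pi=(\pi_1,\pi_2,\dots)$ such that*

$$
t_i(\theta,\pi)\le\int t_i(\cdot,\pi)\,d\pi_i\qquad\text{for all }i\text{ and }\theta\in F_i.
$$

*Proof.* Let $\Omega=\prod_iF_i$. For $P\in\mathcal P(\Omega)$ with marginals $\pi=(\pi_i)$, put

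$$
t(\omega,P):=1+\sum_i2^{-i}\Bigl(t_i(\omega_i,\pi)-\int t_i(\cdot,\pi)\,d\pi_i\Bigr).
$$

This function is continuous and non-negative, and its $P$-mean is 1. Take a neutral $P$, and choose each $\omega_i$ to maximize $t_i(\cdot,\pi)$. All terms of the sum are then non-negative and their total is at most 0. So all of them vanish. ∎

### Defence without compactness

Lemma 1 is false for non-compact spaces (Gács [6]). For dominated i.i.d. models we replace it by a game in which Forecaster builds the prior one atom at a time. Write $p_\theta(y^n)=\prod_{i\le n}p_\theta(y_i)$.

There is a countable set of *tasks*. Each task $j$ has a length $N_j$, a tolerance $\delta_j\in(0,1)$, and a countable set $D_j\subseteq\Theta$ of *candidates*. An *atom* is a triple $(j,\theta,s)$ with $\theta\in D_j$ and mass $s>0$. A *position* is a sequence of atoms. Put $m_j:=\sum s\,p_\theta$, where the sum is over the atoms of task $j$.

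A position is *legal* if the masses of the atoms of each task sum to at most 1, and for each atom $(j,\theta,s)$ there is an event $S\subseteq\mathbf Y^{N_j}$ such that

$$
P_\theta(S)\ge\delta_j/2,\qquad M^-(S)\le s. \tag{3}
$$

Here $M^-=\sum s'P_{\theta'}$, the sum being over the earlier atoms of task $j$. The game starts from the empty position.

> **Defensive protocol**
>
> FOR $i=1,2,\dots$:
>
> 1. For each $j$, Skeptic announces a measurable $q_j:\bigcup_{n\le N_j}\mathbf Y^n\to[0,\infty)$, pointwise at least as large as the previous one, with $\sum_{n\le N_j}\int q_j\,d\lambda^n\le\delta_j/4$.
> 2. Forecaster appends an atom or passes, keeping the position legal.
>
> END FOR.

**Lemma 3.** *Forecaster can play so that the limiting functions $m_j$ and $q_j$ satisfy*

$$
P_\theta\{m_j(y^n)<q_j(y^n)\text{ for some }n\le N_j\}\le\delta_j\qquad\text{for all }j\text{ and }\theta\in D_j. \tag{4}
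$$

*Proof.* Forecaster visits each pair $(j,\theta)$ with $\theta\in D_j$ infinitely often. At a visit, let $\tau$ be the first $n\le N_j$ with $m_j(y^n)<q_j(y^n)$, and let $\tau=\infty$ if there is none. If $P_\theta(\tau<\infty)\le\delta_j$, he passes. Otherwise he appends $(j,\theta,s)$, where $s\in(0,\infty)$ is a median of

$$
R:=q_j(y^\tau)/p_\theta(y^\tau)
$$

under $P_\theta$ conditioned on $\tau<\infty$.

We check that this move is legal. The event $S=\{\tau<\infty,\ R\le s\}$ has $P_\theta$-probability at least $\delta_j/2$. On $S$ we have $m_j(y^\tau)<s\,p_\theta(y^\tau)$ before the move. Integrating over each set $S\cap\{\tau=n\}$ gives $M^-(S)\le s$. So (3) holds.

To bound the masses we use a charging argument of the kind familiar from greedy covering. The quantity

$$
\Phi_j:=\sum_{n\le N_j}\int\min(m_j,2q_j)\,d\lambda^n
$$

never decreases and never exceeds $\delta_j/2$. On $\{\tau<\infty,\ R\ge s\}$ we have $m_j+s\,p_\theta<2q_j$ at $y^\tau$. Hence the move increases $\Phi_j$ by at least $s\delta_j/2$, and the masses of task $j$ sum to at most 1.

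Suppose (4) fails for some $(j,\theta)$. Wherever $m_j<q_j$ holds in the limit, it holds in all sufficiently late rounds. By Fatou's lemma, Forecaster appends an atom at every late visit to $(j,\theta)$. If the first of these atoms has mass $s_1$, then (3) shows that each later one has mass at least $s_1\delta_j/2$. This contradicts the bound on the total mass. ∎

Condition (3) has a further use. It implies that after many more than $N_j$ observations, almost all of $m_j$ comes from a short list of atoms. Given $K\ge1$, call an atom $(j,\theta,s)$ *minor* at a sample $x$ if

$$
s\,p_\theta(x)<K^{-2}m_j(x).
$$

At most $K^2$ atoms of task $j$ have positive likelihood at $x$ without being minor.

**Lemma 4.** *In a finite legal position, for samples of size $bN_j$,*

$$
\sum_{\text{atoms of task }j}s\,P_\theta\{\text{the atom is minor}\}\le e^{-b\delta_j/2}+\frac{b+2}{K}.
$$

*Proof.* Fix an atom and let $m^-$ be the density of $M^-$. Let $A$ be the event that at least one of the $b$ blocks of length $N_j$ lies in $S$. By (3), $P_\theta(A^c)\le e^{-b\delta_j/2}$ and $M^-(A)\le bs$. Therefore

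$$
P_\theta\{m^->Ks\,p_\theta\}\le e^{-b\delta_j/2}+b/K.
$$

We multiply this by $s$ and sum over the atoms.

It remains to account, at each $x$, for the minor atoms with $m^-(x)\le Ks\,p_\theta(x)$. If $(j,\theta,s)$ is the last of them, their total contribution to $m_j(x)$ is at most

$$
m^-(x)+s\,p_\theta(x)\le(K+1)K^{-2}m_j(x)\le 2m_j(x)/K.
$$

The integral of the right-hand side is at most $2/K$. ∎

## 4 Defensive priors for dependent observations

In this section and the next, $\mathbf Y$ is finite. We identify a finite sequence with the set of its infinite continuations.

Suppose we are given measurable "errors" $e_{\theta,T}:\mathbf Y^\infty\to[0,1]$ such that

$$
\lim_{T\to\infty}E_\theta e_{\theta,T}=0\qquad\text{for every }\theta. \tag{5}
$$

Under any prior, the posterior expectation of the error tends to zero on average. This is the law of probability whose exceptions we remove.

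**Theorem 3.** *Under (5), there are a prior $\pi$ and times $T_1<T_2<\cdots$ with the following property. For every $\theta$, the posterior is defined $P_\theta$-a.s., and*

$$
\lim_{k\to\infty}E_\theta\max_{n\le T_{k+1}}\bar e_k(y^n)=0,
\qquad\text{where}\quad
\bar e_k(\sigma):=\frac{\sum_{\theta'}\pi(\theta')\int_\sigma e_{\theta',T_k}\,dP_{\theta'}}{\sum_{\theta'}\pi(\theta')P_{\theta'}(\sigma)}.
$$

### Proof of Theorem 3

Fix a countably supported prior $\pi_0$ whose mixture charges every finite sequence that is charged by some $P_\theta$. For $k\ge1$ and integers $0\le i\le k/2$, put

$$
w_{k,i}:=2^{i-k},\qquad
\Theta_{k,i}:=\Bigl\{\theta:\sup_{T\ge T_{\lceil k/2\rceil}}E_\theta e_{\theta,T}\le4^{-i}\Bigr\}.
$$

We omit the pairs $(k,i)$ for which $\Theta_{k,i}$ is empty. Let $F_{k,i}\subseteq\Theta_{k,i}$ be a finite $1/k$-net for the variation distance between the laws of $y^{T_{k+1}}$.

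The times are chosen inductively together with the nets. The nets $F_{h,i}$ with $h\le k-2$ depend only on $T_1,\dots,T_{k-1}$. So by (5) we can take $T_k>T_{k-1}$ large enough that

$$
\int E_\theta e_{\theta,T_k}\,\pi_0(d\theta)+\sum_{h\le k-2}\sum_iw_{h,i}\max_{\theta\in F_{h,i}}E_\theta e_{\theta,T_k}\le2^{-k}. \tag{6}
$$

Any choice of $\pi_{k,i}\in\mathcal P(F_{k,i})$ gives a finite measure $\rho:=\pi_0+\sum w_{k,i}\pi_{k,i}$. The prior will be $\rho$ normalized. Define measures on $\mathbf Y^\infty$ by

$$
M(A):=\int P_\theta(A)\,\rho(d\theta),\qquad
B_k(A):=\int\!\!\int_Ae_{\theta,T_k}\,dP_\theta\,\rho(d\theta).
$$

Then $\bar e_k(\sigma)=B_k(\sigma)/M(\sigma)\le1$.

We bound the total mass of $B_k$ in three parts.

- By (6), $\pi_0$ and the components with $h\le k-2$ contribute at most $2^{-k}$.
- For $k-1\le h\le2k$ we have $T_{\lceil h/2\rceil}\le T_k$. These components contribute at most $\sum_{h\ge k-1}\sum_i2^{i-h}4^{-i}\le8\cdot2^{-k}$.
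- The remaining components have total weight at most $\sum_{h>2k}2^{1-h/2}\le5\cdot2^{-k}$.

Thus $B_k(\mathbf Y^\infty)\le14\cdot2^{-k}$, whatever the $\pi_{h,i}$ are.

Our tests are

$$
t_{k,i}(\theta):=E_\theta\max_{n\le T_{k+1}}\bar e_k(y^n),\qquad\theta\in F_{k,i}.
$$

They depend continuously on $(\pi_{h,i})$, because the series defining $M$ and $B_k$ converge uniformly and $\pi_0$ keeps the relevant denominators away from zero.

Under $M_{k,i}:=\int P_\theta\,d\pi_{k,i}$, the process $B_k(y^n)/(w_{k,i}M_{k,i}(y^n))$ is a non-negative supermartingale. It dominates $\bar e_k(y^n)$ and starts from at most $14\cdot2^{-i}$. By Ville's maximal inequality,

$$
\int t_{k,i}\,d\pi_{k,i}\le\int_0^1\min\Bigl(1,\frac{14\cdot2^{-i}}u\Bigr)du\le2\sqrt{14\cdot2^{-i}}\le8\cdot2^{-i/2}.
$$

Choose the $\pi_{k,i}$ by Lemma 2. The last bound then holds at every point of $F_{k,i}$. Since $F_{k,i}$ is a net,

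$$
E_\theta\max_{n\le T_{k+1}}\bar e_k(y^n)\le8\cdot2^{-i/2}+1/k\qquad\text{for all }\theta\in\Theta_{k,i}.
$$

For fixed $\theta$ and $i$, (5) gives $\theta\in\Theta_{k,i}$ for all large $k$. Let $k\to\infty$ and then $i\to\infty$. ∎

### Proof of Theorem 1

Apply Theorem 3 to $e_{\theta,T}:=\min(1,d(\hat g_T,g(\theta)))$. For $T_k\le n\le T_{k+1}$, the triangle inequality gives

$$
\int\min\bigl(1,d(g(\theta'),g(\theta))\bigr)\,\Pi_n(d\theta')\le\bar e_k(y^n)+e_{\theta,T_k}.
$$

The $P_\theta$-expectation of the right-hand side tends to zero. ∎

## 5 Implications for prediction

Nothing in this section is needed for Theorem 2.

Ryabko [17] showed that if some predictor is consistent for a family of processes, then so is a countable mixture of members of the family. He proved this for two criteria: variation distance on the whole future, and expected time-averaged Kullback–Leibler divergence. He asked what happens for other criteria, including absolute distance, almost sure convergence, and errors that are not averaged over time.

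A forecasting rule $Q$ assigns a distribution $Q(\cdot\mid y^n)$ on $\mathbf Y$ to each $y^n$. It *weakly merges* with $P_\theta$ (Kalai and Lehrer [9]) if

$$
\|Q(\cdot\mid y^n)-P_\theta(\cdot\mid y^n)\|\to0\qquad P_\theta\text{-a.s.}
$$

**Theorem 4.** *If some rule weakly merges with every $P_\theta$, then there is a countable mixture $M$ of the $P_\theta$ such that*

$$
E_\theta\|M(\cdot\mid y^n)-P_\theta(\cdot\mid y^n)\|\to0\qquad\text{for all }\theta.
$$

*However, there is a binary model in which some rule weakly merges with every $P_\theta$ and no mixture does.*

In particular, the convergence in Theorem 3 cannot be made almost sure.

### Proof of Theorem 4

For the first statement, take

$$
e_{\theta,T}:=\sup_{n\ge T}\|Q(\cdot\mid y^n)-P_\theta(\cdot\mid y^n)\|
$$

in Theorem 3. By convexity, $\|M(\cdot\mid y^n)-Q(\cdot\mid y^n)\|\le\bar e_k(y^n)$ for $n\ge T_k$, and the claim follows.

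For the second, let $\theta=(r_1,r_2,\dots)$ range over all sequences of positive integers. The process runs in stages. Stage $i$ consists of rounds $r=1,\dots,r_i$, and round $r$ consists of $r$ *tosses* followed by a *pause*.

- If $r<r_i$, the tosses are fair and the pause consists of $4^i$ zeros.
- If $r=r_i$, then with probability $4^{-i}$ all tosses are *forced* to be 1, and otherwise they are fair. The pause consists of zeros until a 1, placed uniformly among positions $1,\dots,4^i$, ends the stage.

All random choices are independent. The past determines the current stage, round and position.

Let $Q$ give the symbol 1 probability $1/2$ at a toss and probability 0 in a pause. Its error in stage $i$ is at most $2^{-i}$ unless the last round starts with $i$ tosses equal to 1, or its pause reaches one of the last $2^i$ positions. These exceptions have probability at most $3\cdot2^{-i}$. By the Borel–Cantelli lemma, $Q$ weakly merges with every $P_\theta$.

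Now fix any mixture $M$, countable or not. Let $A_i$ be the event that some forecast of $M$ in stage $i$ is undefined or errs by at least $1/4$. We claim that $P_\theta(A_i)\to1$ as $r_i\to\infty$, with $r_1,\dots,r_{i-1}$ fixed.

Condition on the first $i-1$ stages. We may assume that $M$ charges this history, since otherwise $A_i$ occurs. Let $w$ be the posterior law of the $i$th coordinate of the parameter. If $w$ has bounded support, $A_i$ is certain for large $r_i$. Otherwise the numbers $x_r:=w(\{r\})/w([r,\infty))$ are less than 1 and satisfy $\prod_r(1-x_r)=0$. Hence $\sum_rx_r=\infty$.

At the start of round $r<r_i$, the posterior probability of forced tosses is $u_r:=4^{-i}x_r$. Suppose $u_r\ge2^{1-r}$, so that $h:=\lceil\log_2(1/u_r)\rceil<r$. With probability $2^{-h}\ge u_r/2$ the round starts with $h$ ones. The posterior probability of forced tosses is then at least $1/2$, and $M$ forecasts at least $3/4$ for a fair toss.

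These events are independent for different $r$. The sum of their probabilities diverges, because the rounds with $u_r<2^{1-r}$ contribute only a finite amount to $\sum u_r$. This proves the claim.

Choose $r_1,r_2,\dots$ in turn so that $P_\theta(A_i)\ge1-2^{-i}$. Almost surely all but finitely many $A_i$ occur. ∎

## 6 Defensive priors for independent observations

We return to a dominated i.i.d. model. Finite nets are no longer available, so we use Lemma 3.

### Calibration and simplicity

Let $\psi_l:\mathbf Y^l\to[0,1]$, $l=1,2,\dots$, be measurable, and put $\mu_l(\theta):=E_\theta\psi_l$. Let $c:\Theta\to[0,1]$ be an arbitrary function, which we think of as measuring simplicity.

**Theorem 5.** *There is a prior such that, for every $\theta$, $P_\theta$-almost surely the posterior is defined and, for all $l$ and $\epsilon>0$,*

$$
\Pi_n\{\theta':|\mu_l(\theta')-\mu_l(\theta)|>\epsilon\}\to0, \tag{7}
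$$

$$
\Pi_n\{\theta':c(\theta')<c(\theta)-\epsilon\}\to0. \tag{8}
$$

Property (7) is a form of calibration: the posterior agrees with observed frequencies. It is not enough for Theorem 2, because a mixture of many rough densities can imitate a smooth one. Property (8) excludes this by making the posterior asymptotically at least as simple as the truth.

We will use only candidates that can be told apart from all simpler points. Fix $N$ and $\gamma,\eta>0$. Call $\theta'$ *exposed at resolution $\eta$* if for every $t\ge\eta$ there is a measurable $\phi:\mathbf Y^N\to[0,1]$ such that

$$
c(\theta)\ge c(\theta')+t\quad\Longrightarrow\quad E_{\theta'}\phi-E_\theta\phi\ge\gamma t. \tag{9}
$$

**Lemma 5.** *For each $\theta$, the measure $\theta^N$ is within variation distance $\gamma(1-c(\theta))$ of a finite mixture of measures $(\theta')^N$, where each $\theta'$ is exposed at resolution $\eta$ and has $c(\theta')\ge c(\theta)$.*

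*Proof.* We use induction on $\lfloor(1-c(\theta))/\eta\rfloor$. If $\theta$ is exposed, there is nothing to prove. Otherwise some $t\ge\eta$ admits no $\phi$. In particular, the set $A:=\{\theta':c(\theta')\ge c(\theta)+t\}$ is non-empty.

Some finite mixture of $(\theta')^N$, $\theta'\in A$, is at distance less than $\gamma t$ from $\theta^N$. This is the usual duality between tests and mixtures [12]. If it failed, the Hahn–Banach theorem in $L^1(\lambda^N)$ would give $f$ with $|f|\le1$ and $E_\theta f-E_{\theta'}f\ge2\gamma t$ for all $\theta'\in A$, and we could take $\phi=(1+f)/2$.

Apply the induction hypothesis to each component of this mixture. The total error is at most $\gamma t+\gamma(1-c(\theta)-t)$. ∎

### Proof of Theorem 5

By inserting the indicators of a countable generating algebra among the $\psi_l$, we may assume that the $\mu_l$ separate the points of $\Theta$. Let $k_0$ be a sufficiently large absolute constant.

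**Tasks.** The tasks are the pairs $j=(k,a)$ with $k\ge k_0$, $a\in\{0,1/k,\dots,1\}$ and $\{c\ge a\}\ne\emptyset$. Put

$$
N_j:=2^{k+1},\qquad\delta_j:=k^{-2},\qquad v_j:=e^{-(2-a)k^2}.
$$

Then $\sum_jv_j\le1$. An atom $(j,\theta',s)$ will have *weight* $v_js$ in the prior.

Since $L^1(\lambda)$ is separable, the set $\{c\ge a\}$ contains a sequence that is dense in it for the variation distance. Apply Lemma 5 to the $r$th member of this sequence, with $N=N_j$, $\gamma=k^{-2}$ and $\eta=1/(k+r)$. Let $D_j$ consist of all the exposed points so obtained, each labelled with one resolution at which it was obtained. The candidates have three properties.

- **(C1)** Every $\theta'\in D_j$ has $c(\theta')\ge a$.
- **(C2)** If $c(\theta)\ge a$ and $U\subseteq\mathbf Y^{N_j}$ is measurable, then $P_\theta(U)\le\sup_{\theta'\in D_j}P_{\theta'}(U)+k^{-2}$.
- **(C3)** For each $\epsilon>0$, only finitely many candidates, over all tasks, have resolution greater than $\epsilon$.

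**Skeptic's strategy.** Fix $j=(k,a)$. Split $y^{2^k}$ into halves $x'$ and $x''$. For $l\le k$, let $\bar\psi_l$ be the average of $\psi_l$ over $\lfloor2^{k-1}/k\rfloor$ disjoint blocks of $x'$.

Consider an atom $((h,a'),\theta',s)$ of any task. Call it *old* if $h\le k-\sqrt k$, and *fresh* otherwise. For an old atom of resolution $\eta$, fix a function $\phi$ satisfying (9) with

$$
\gamma=h^{-2},\qquad t=\max(\eta,k^{-1/4}).
$$

Let $\bar\phi$ be its average over the blocks of length $2^{h+1}$ that make up $x''$. Each half consists of $2^{k-h-2}\ge2^{\sqrt k-2}$ such blocks.

Task $j$ *rejects* the atom if at least one of the following holds.

- **(R1)** $|\bar\psi_l-\mu_l(\theta')|>1/k$ for some $l\le k$.
- **(R2)** The atom is old and is minor at $x'$, with $K=e^{k^3}$.
- **(R3)** The atom is old and $\bar\phi<E_{\theta'}\phi-k^{-3}$.
- **(R4)** The atom is fresh and $a'\le a-k^{-1/4}$.

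Skeptic sets $q_j(y^n)=0$ for $n\le2^k$. For $2^k<n\le2^{k+1}$ he sets

$$
q_j(y^n):=e^{-k^2}+\frac{k}{v_j}\sum_{(j',\theta',s)\text{ rejected by }j}v_{j'}\,s\,p_{\theta'}(y^n). \tag{10}
$$

These functions increase as the position is extended, since a minor atom stays minor. Minor atoms are defined by a strict inequality, so (10) also holds for the limiting position.

We check Skeptic's budget. Apply Hoeffding's inequality to (R1) and (R3), and Lemma 4 to (R2). Together these three rules contribute to the integral of the sum in (10) at most

$$
2k\,e^{-2\lfloor2^{k-1}/k\rfloor/k^2}+e^{-2^{\sqrt k-1}/k^6}+e^{-2^{\sqrt k-3}/k^2}+(2^k+2)e^{-k^3}\le e^{-k^3/2}.
$$

The atoms covered by (R4) have total weight at most

$$
\sum_{h>k-\sqrt k}(h+1)\,e^{-(2-a+k^{-1/4})h^2}\le2(k+1)\,v_j\,e^{6k^{3/2}-k^{7/4}}.
$$

Since $v_j\ge e^{-2k^2}$, for $k\ge k_0$ we obtain

$$
\sum_n\int q_j\,d\lambda^n\le2^k\Bigl(e^{-k^2}+k\,e^{2k^2-k^3/2}+2k(k+1)\,e^{6k^{3/2}-k^{7/4}}\Bigr)\le\frac1{4k^2}.
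$$

So Skeptic's moves are valid.

**The prior.** Let Forecaster play as in Lemma 3. The limiting position is non-empty because of the first term in (10). Normalize the weights of its atoms to obtain the prior.

Fix $\theta$. For each $k\ge k_0$, consider the task $j=(k,a)$ with $a=\lfloor kc(\theta)\rfloor/k$, and the following events.

- **(E1)** $m_j(y^n)\ge q_j(y^n)$ for all $n\le2^{k+1}$.
- **(E2)** $|\bar\psi_l-\mu_l(\theta)|\le1/k$ for all $l\le k$.
- **(E3)** $\bar\phi\le E_\theta\phi+k^{-3}$ for every old atom that has positive likelihood at $x'$ and is not minor there.

By (4) and (C2), the event (E1) fails with probability at most $2k^{-2}$. The probabilities that (E2) fails are summable by Hoeffding's inequality.

The atoms in (E3) are determined by $x'$, and there are at most $k^2e^{2k^3}$ of them. Since $x''$ is independent of $x'$, the event (E3) fails with probability at most

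$$
k^2\exp\bigl(2k^3-2^{\sqrt k-1}/k^6\bigr).
$$

This is summable too. The short lists are needed for this step, since a union bound over all old atoms would be useless.

Thus, almost surely, (E1)–(E3) hold for all large $k$. Take such a $k$, and let $2^k<n\le2^{k+1}$. By (E1) and (10), the denominator in Bayes's formula is positive, and so it is positive at all earlier times as well. They also show that the rejected atoms have posterior probability at most $1/k$.

Consider an atom at $\theta'$ that has positive posterior probability and is not rejected. By (R1) and (E2),

$$
|\mu_l(\theta')-\mu_l(\theta)|\le2/k\qquad(l\le k). \tag{11}
$$

This proves (7).

If the atom is fresh, (C1) and (R4) give

$$
c(\theta')>c(\theta)-1/k-k^{-1/4}.
$$

If it is old, (R2), (R3) and (E3) give $E_{\theta'}\phi-E_\theta\phi\le2k^{-3}<k^{-9/4}\le\gamma t$. By (9),

$$
c(\theta')>c(\theta)-\max(\eta,k^{-1/4}).
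$$

So for large $k$ the inequality $c(\theta')<c(\theta)-\epsilon$ is possible only if $\eta>\epsilon$. By (C3), there are finitely many such $\theta'$. Each of them differs from $\theta$, and therefore violates (11) for all large $k$. This proves (8). ∎

### Proof of Theorem 2

Let $\hat g_n$ be a consistent estimator, and let $f_i$ be as in (2). List all the functions $f_i(\hat g_n)$ among the $\psi_l$, adding dummy arguments where necessary. Put

$$
u_{i,N}(\theta):=\sup_{n\ge N}E_\theta f_i(\hat g_n).
$$

By consistency, $u_{i,N}(\theta)$ decreases to $f_i(g(\theta))$ as $N\to\infty$. Enumerate the $u_{i,N}$ as $u_1,u_2,\dots$, and apply Theorem 5 with

$$
c:=1-\sum_h2^{-h}u_h.
$$

Suppose a sequence $\theta_r$ satisfies $\mu_l(\theta_r)\to\mu_l(\theta)$ for all $l$, and $\liminf_r c(\theta_r)\ge c(\theta)$. Each $u_h$ is a supremum of functions $\mu_l$, so $\liminf_ru_h(\theta_r)\ge u_h(\theta)$. The condition on $c$ then forces $u_h(\theta_r)\to u_h(\theta)$ for every $h$. Consequently,

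$$
\limsup_rf_i(g(\theta_r))\le\inf_Nu_{i,N}(\theta)=f_i(g(\theta))\qquad\text{for all }i.
$$

Taking $z_i$ arbitrarily close to $g(\theta)$ shows that $g(\theta_r)\to g(\theta)$.

It follows that for each $\theta$ and $\epsilon>0$ there is $L$ such that the conditions

$$
\max_{l\le L}|\mu_l(\theta')-\mu_l(\theta)|\le1/L,\qquad c(\theta')\ge c(\theta)-1/L
$$

imply $d(g(\theta'),g(\theta))\le\epsilon$. By (7) and (8), the posterior probability of these conditions tends to 1 almost surely. ∎

### Proof of Corollary 1

Take $\Gamma=L^1(\lambda)$ and $g(\theta)=p_\theta$. Choose increasing finite partitions $\mathcal A_n$ that generate the $\sigma$-algebra and satisfy $|\mathcal A_n|\le\sqrt n$.

The histogram on $\mathcal A_n$ is within expected $L^1$ distance $n^{-1/4}$ of the $\lambda$-conditional expectation of $p_\theta$ given $\mathcal A_n$. The latter converges to $p_\theta$ in $L^1$ by the martingale convergence theorem. So $g$ is estimable, and Theorem 2 applies. ∎

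## 7 Conclusion

We end with two questions that these results leave open.

### Dependence together with an infinite alphabet

The proof of Theorem 1 needs finite nets at each horizon, and the proof of Theorem 2 needs independent blocks. We do not know whether estimability implies the existence of a consistent prior when both are missing. The simplest open case is an arbitrary family of processes over a countably infinite alphabet.

### Explicit priors

Our priors are built from a given estimator, and we make no claim that they are computable. It would be interesting to know whether, for an effectively given model, a computable consistent estimator always yields a computable consistent prior.

## References

[1] A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 1999.

[2] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Ann. Statist.* 14, 1986.

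[3] J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. CNRS, Paris, 1949.

[4] H. Duanmu, D. M. Roy and A. Smith. Existence of matching priors on compact spaces. arXiv:2011.03655.

[5] D. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case, I and II. *Ann. Math. Statist.* 34, 1963, and 36, 1965.

[6] P. Gács. Uniform test of algorithmic randomness over a general space. *Theoret. Comput. Sci.* 341, 2005.

[7] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.

[8] M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.* 43, 2015.

[9] E. Kalai and E. Lehrer. Weak and strong merging of opinions. *J. Math. Econom.* 23, 1994.

[10] B. J. K. Kleijn. Frequentist validity of Bayesian limits. *Ann. Statist.* 49, 2021.

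[11] B. J. K. Kleijn and Y. Y. Zhao. Criteria for posterior consistency and convergence at a rate. *Electron. J. Stat.* 13, 2019.

[12] C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 1955.

[13] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 1960.

[14] L. A. Levin. Uniform tests of randomness. *Soviet Math. Dokl.* 17, 1976.

[15] U. K. Müller and A. Norets. Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 2016.

[16] Y. Ritov, P. J. Bickel, A. C. Gamst and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29, 2014.

[17] D. Ryabko. On finding predictors for arbitrary families of processes. *J. Mach. Learn. Res.* 11, 2010.

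[18] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.

[19] C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 2009.

[20] V. Vovk. Predictions as statements and decisions. arXiv preprint, June 2006.

[21] S. Walker. New approaches to Bayesian consistency. *Ann. Statist.* 32, 2004.
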